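# Calmness of disjunctive constraint systems: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $g(x)\in\Lambda$ in finite dimensions, where $g$ is continuously differentiable and $\Lambda$ is a finite union of convex polyhedra. Locally, such a system has a standard form which prescribes the admissible signs of the constraint functions. We show that calmness is equivalent to finitely many solvability tests, each carried out along a manifold defined by independent constraints. The tests need no constraint qualification and no knowledge of the feasible set. For $\mathcal C^2$ systems in standard form, they yield the weakest sufficient condition expressible by first and second derivatives at the reference point. We also show that a criterion of Henrion and Outrata, which inspects feasible points only, can fail when $\Lambda$ is not convex, and we supply the missing condition. Applications concern complementarity problems and Robinson stability.

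**Key words.** Calmness – error bounds – disjunctive constraints – complementarity problems

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable and let $\Lambda=\bigcup_j\Lambda_j$ be a finite union of convex polyhedra. The multifunction

$$M(y):=\{x\in\mathbb R^n\mid g(x)+y\in\Lambda\}\tag{1}$$

describes perturbations of a *disjunctive* system with feasible set $S:=M(0)$. Complementarity, vanishing and switching constraints are of this type. It is well known (see [7]) that $M$ is *calm* at $(0,\bar x)$, where $\bar x\in S$, exactly when there is some $\kappa>0$ with

$$d_S(x)\le\kappa\,d_\Lambda(g(x))\quad\text{for all }x\text{ near }\bar x.\tag{2}$$

This estimate underlies exact penalization and the calculus of tangent and normal cones.

Classically, (2) is obtained either from the Aubin property or, for affine $g$, from Robinson's theorem [13]. To cover further cases, Henrion and Outrata [7, Theorem 2] asserted that calmness follows from two conditions at feasible points:

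- (H1) $T_S(\bar x)=\{h\mid\nabla g(\bar x)h\in T_\Lambda(g(\bar x))\}$, which is the Abadie constraint qualification (ACQ).
- (H2) $N_{\Lambda_j}(g(x))\cap\ker\nabla g(\bar x)^T=\{0\}$ for all boundary points $x\ne\bar x$ of $S$ near $\bar x$ and all $j$ with $g(x)\in\Lambda_j$.

Later sufficient conditions use outer subdifferentials [9], directional first and second order information [4], [5], directional quasi-normality [1], [3], or constant rank assumptions on the branches [15].

Exact criteria are known mainly for convex $\Lambda$. See [7, Proposition 3] for one inequality, [2] and [16, Lemma 3.4] for equations, and [10] for finitely many inequalities. For convex $\Lambda$, calmness also amounts to a normal cone formula with bounded multipliers, cf. [17]. General multifunctions admit characterizations by descent steps [10] or nonlocal slopes [11], but these do not reduce the question to the polyhedral structure of $\Lambda$.

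The aim of this paper is to settle the nonconvex case. Section 3 contains three groups of results.

1. Theorem 1 characterizes calmness of (1). The Jacobian at $\bar x$ selects finitely many sets of active constraints. For each of them one solves a maximal independent subsystem exactly. The limiting directions of the remaining defect must then be removable in the linearized problem.
2. For systems in the standard form described below, Theorem 2 determines when the derivatives up to a given order at $\bar x$ force calmness. Theorem 3 makes this explicit at order two. Its condition is strictly weaker than the second order condition of [4], [5].
3. Conditions (H1) and (H2) do not imply calmness, even for a parametric monotone linear complementarity problem. Theorem 4 gives a necessary and sufficient criterion of the same kind, with a third condition. Theorem 5 identifies the linearizations for which this condition can be dropped, if one variable and one inequality with vanishing derivatives may be added.

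Section 4 treats complementarity problems and parametric systems. The proofs borrow three classical devices: the Lyapunov–Schmidt reduction, limits of rescaled sets as in geometric measure theory, and the bump construction from the theory of sufficient jets, cf. [12].

## 2. Notation

We use Euclidean norms. $\mathbb B$ is the closed unit ball and $d_C$ is the distance to $C$. The symbols $T_C$, $\hat N_C$, $N_C$ and $C^\infty$ denote the contingent, Fréchet normal, limiting normal and horizon cones. Limits of sets are meant in the Painlevé–Kuratowski sense. For all this we refer to [14]. By $t_k\downarrow0$ we mean a positive null sequence. We fix a smooth function $\chi:\mathbb R^n\to[0,1]$ which equals $1$ on $\mathbb B$ and $0$ outside $2\mathbb B$.

For $y\in\mathbb R^m$ and an index set $I$, the vector $y_I$ arises by setting the components outside $I$ to zero. A *sign vector* is an element $\sigma$ of $\{-1,0,1\}^m$, and $I(\sigma):=\{i\mid\sigma_i=0\}$. We write $\tau\succeq\sigma$ if $\tau_i=\sigma_i$ for all $i\notin I(\sigma)$. For $z\in\mathbb R^m$, the sign vector $\sigma\circ z$ is defined by

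$$(\sigma\circ z)_i:=\operatorname{sgn}z_i\ \ (i\in I(\sigma)),\qquad(\sigma\circ z)_i:=\sigma_i\ \ (i\notin I(\sigma)).$$

Finally, $y^k\to(\sigma,z)$ means that $y^k_i\to z_i$ for $i\in I(\sigma)$ and $\sigma_iy^k_i\to+\infty$ for $i\notin I(\sigma)$. Every sequence has a subsequence which converges in this sense.

## 3. Characterization of calmness

Near $g(\bar x)$, the set $\Lambda-g(\bar x)$ is a finite union of convex polyhedral cones $K_j$. Collect the linear forms describing them in a linear map $\ell$. Then $K_j=\ell^{-1}(C_j)$, where $C_j$ is a product of factors $\mathbb R$, $\mathbb R_\pm$, $\{0\}$. By Hoffman's lemma [8], $d_{K_j}$ and $d_{C_j}\circ\ell$ agree up to constant factors. Passing to the system $\ell(g(x)-g(\bar x))\in\bigcup_jC_j$ therefore changes neither $S$ near $\bar x$, nor (ACQ), nor calmness.

Unless stated otherwise, we thus assume the *standard form*

$$g(\bar x)=0,\qquad\Lambda=\{y\mid\operatorname{sgn}y\in\Sigma\},$$

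where $\Sigma$ is a nonempty set of sign vectors such that $\tau\in\Sigma$ and $\tau\succeq\sigma$ imply $\sigma\in\Sigma$. We say briefly that $M$ is calm if (2) holds.

Put $A:=\nabla g(\bar x)$ and, for $\sigma\in\Sigma$,

$$T_\sigma:=\{z\mid\sigma\circ z\in\Sigma\},\qquad N_\sigma:=N_{T_\sigma}(0),\qquad D_\sigma:=T_\sigma+\operatorname{Im}A.$$

These are finite unions of polyhedral cones, hence closed. Membership in $T_\sigma$ or $D_\sigma$ depends only on the components in $I(\sigma)$, and the elements of $N_\sigma$ vanish outside $I(\sigma)$.

Near $z\in T_\sigma$, the set $T_\sigma$ coincides with $z+T_{\sigma\circ z}$. Since $\Lambda=T_0$, it follows that $T_\sigma$ and $N_\sigma$ are the tangent and normal cones to $\Lambda$ at any point with sign vector $\sigma$. It also follows that $N_\tau\subseteq N_\sigma$ for $\tau\succeq\sigma$, and that

$$\hat N_{D_\sigma}(y)\subseteq N_\sigma\cap\ker A^T\quad\forall y\in D_\sigma.\tag{3}$$

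By Hoffman's lemma there is a constant $\kappa_0$ such that every $v\in A^TN_\sigma$ equals $A^T\lambda$ for some $\lambda\in N_\sigma$ with $\|\lambda\|\le\kappa_0\|v\|$.

Two facts about limits will be used repeatedly. First,

$$y^k\to(\sigma,z),\quad d_\Lambda(y^k)\to0\quad\Longrightarrow\quad\sigma\circ z\in\Sigma,\tag{4}$$

because the projections of $y^k$ onto $\Lambda$ eventually have sign vectors $\succeq\sigma\circ z$. Second, if $x_k\to\bar x$, $t_k\downarrow0$ and $h_k\to h$, then strict differentiability gives

$$g(x_k)/t_k\to(\sigma,z)\quad\Longrightarrow\quad g(x_k+t_kh_k)/t_k\to(\sigma,z+Ah).\tag{5}$$

**Lemma 1.** *Let $M$ be calm, $x_k\to\bar x$, $t_k\downarrow0$ and $g(x_k)/t_k\to(\sigma,z)$ with $\sigma\in\Sigma$. Then $z\in D_\sigma$.*

*Proof.* For large $k$ one has $d_\Lambda(g(x_k))\le\|g(x_k)_{I(\sigma)}\|=O(t_k)$. By (2) there are feasible points $x_k+t_kh_k$ with bounded $h_k$. For a cluster point $h$ of $(h_k)$, relations (4) and (5) yield $z+Ah\in T_\sigma$. □

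The next lemma is well known. It does not require the standard form.

**Lemma 2.** *If $M$ is calm, then there is some $\kappa>0$ such that, for all $x\in S$ near $\bar x$,*

$$\forall v\in\hat N_S(x)\ \ \exists\lambda\in N_\Lambda(g(x)):\quad v=\nabla g(x)^T\lambda,\quad\|\lambda\|\le\kappa\|v\|.\tag{6}$$

*Proof.* A unit vector $v\in\hat N_S(x)$ is a Fréchet subgradient of $d_S$ at $x$. By (2) it is also one of $\kappa\,d_\Lambda\circ g$. Now apply [14, Theorem 10.6 and Example 8.53]. □

### 3.1. Calmness via finitely many reduced systems

Call $\sigma\in\Sigma$ *essential* if

$$D_\sigma\ne\mathbb R^m\qquad\text{and}\qquad Ah\in T_\sigma\ \Longrightarrow\ (Ah)_{I(\sigma)}=0.$$

Thus the problem linearized at $\sigma$ is unsolvable for some right-hand side, while no solution of the homogeneous problem changes an active constraint. This property depends on $A$ and $\Sigma$ only.

For each $\sigma$, fix any set $B(\sigma)\subseteq I(\sigma)$ such that the gradients $\nabla g_i(\bar x)$, $i\in B(\sigma)$, form a basis of $\operatorname{span}\{\nabla g_i(\bar x)\mid i\in I(\sigma)\}$. Write $I=I(\sigma)$ and $B=B(\sigma)$. A *test sequence* for $\sigma$ is a sequence $x_k\to\bar x$ with

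$$g(x_k)_B=0,\qquad g(x_k)_I\ne0,\qquad\frac{\sigma_ig_i(x_k)}{\|g(x_k)_I\|}\to+\infty\quad\forall i\notin I.$$

Consider the following condition.

$(\mathrm T_\sigma)$ *For every test sequence for $\sigma$, all cluster points of $g(x_k)_I/\|g(x_k)_I\|$ belong to $D_\sigma$.*

**Theorem 1.** *Consider (1) in standard form with $g\in\mathcal C^1$. Then $M$ is calm at $(0,\bar x)$ if and only if $(\mathrm T_\sigma)$ holds for every essential $\sigma$.*

For the proof, call $\tau\in\Sigma$ *vacant* if there are $x_k\to\bar x$ and $t_k\downarrow0$ such that

$$g(x_k)/t_k\to(\sigma,z),\qquad\sigma\circ z=\tau,\qquad\liminf_k d_S(x_k)/t_k>0.\tag{7}$$

In this situation the constraints are almost satisfied with signs $\tau$, but there is no feasible point nearby on the scale $t_k$.

**Lemma 3.** *If $\tau$ is maximal with respect to $\succeq$ among the vacant sign vectors, then $\tau$ is essential and $(\mathrm T_\tau)$ fails.*

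*Proof.* Take sequences as in (7), and put $I:=I(\tau)$, $B:=B(\tau)$.

Let $Ah\in T_\tau$. For small $\varepsilon>0$ one has $\sigma\circ(z+\varepsilon Ah)=\tau\circ Ah\in\Sigma$. By (5), the points $x_k+t_k\varepsilon h$ show that this sign vector is vacant. By maximality it equals $\tau$, which means $(Ah)_I=0$.

From (7) we get $g(x_k)_I=o(t_k)$ and $\liminf_k\tau_ig_i(x_k)/t_k>0$ for $i\notin I$. The gradients indexed by $B$ are independent, so the implicit function theorem provides points $x_k'=x_k+o(t_k)$ with $g(x_k')_B=0$. These points satisfy (7) too. For large $k$ they are infeasible and have the signs of $\tau$ outside $I$. Therefore

$$0<t_k':=\|g(x_k')_I\|=o(t_k),$$

and $(x_k')$ is a test sequence for $\tau$. Along a subsequence, $g(x_k')/t_k'\to(\tau,e)$ with $e=e_I$, $\|e\|=1$ and $e_B=0$.

Suppose that $e+Ah\in T_\tau$ for some $h$. Since $d_S(x_k')/t_k'\to\infty$, the points $x_k'+t_k'h$ and the numbers $t_k'$ show that $\tau\circ(e+Ah)$ is vacant. Maximality gives $(e+Ah)_I=0$. In particular $(Ah)_B=0$, whence $(Ah)_I=0$ by the choice of $B$. This leads to the contradiction $e=0$. Hence $e\notin D_\tau$, which proves both assertions. □

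*Proof of Theorem 1.* Necessity is Lemma 1 with $t_k=\|g(x_k)_I\|$.

If $M$ is not calm, there are infeasible points $x_k\to\bar x$ such that $r_k:=d_\Lambda(g(x_k))$ satisfies $r_k/d_S(x_k)\to0$. Put $t_k:=\min\{d_S(x_k),\sqrt{r_k}\}$, so that $r_k/t_k\to0$. Along a subsequence, $g(x_k)/t_k\to(\sigma,z)$. By (4), $\sigma\circ z$ belongs to $\Sigma$, and so it is vacant. Now apply Lemma 3. □

The two classical criteria are the extreme cases of the following consequence.

**Corollary 1.** *$M$ is calm if, for every essential $\sigma$, the family $\{\nabla g_i(x)\mid i\in I(\sigma)\}$ has constant rank near $\bar x$.*

*Proof.* The functions $g_i$, $i\in I$, vanish near $\bar x$ on the manifold $\{x\mid g(x)_B=0\}$. Hence there is no test sequence. □

For affine $g$ all ranks are constant. Under the criterion $N_0\cap\ker A^T=\{0\}$ for the Aubin property, (3) shows that no sign vector is essential.

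*Remark 1.* For a single inequality, an essential sign vector exists only if $A=0$, and the test then says that $\bar x$ is a local maximizer of $g$. This is [7, Proposition 3] in finite dimensions. For $\Lambda=\{0\}$, the test says that the independent equations locally imply the others, as in [16, Lemma 3.4].

### 3.2. Calmness from derivatives at the reference point

Let $g\in\mathcal C^r$ with an integer $r\ge1$. We say that the *$r$-jet of $g$ forces calmness* if $\tilde g(x)\in\Lambda$ is calm at $\bar x$ for every $\tilde g\in\mathcal C^r$ having the same value and derivatives up to order $r$ at $\bar x$. Put $P_\sigma:=\{y\mid\sigma\succeq\operatorname{sgn}y\}$, which is a convex polyhedral cone.

**Theorem 2.** *Consider (1) in standard form with $g\in\mathcal C^r$. The $r$-jet of $g$ forces calmness if and only if $M$ is calm and there is some $c>0$ such that, for every essential $\sigma$,*

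$$d_{P_\sigma}(g(x))\ge c\|x-\bar x\|^r\quad\text{for all }x\text{ near }\bar x.\tag{8}$$

*Proof.* Let $\bar x=0$. Assume calmness and (8), and let $\tilde g$ have the same $r$-jet as $g$. Take a test sequence for $\tilde g$ and an essential $\sigma$, with $t_k:=\|\tilde g(x_k)_I\|$ and $\tilde g(x_k)_I/t_k\to e$. For large $k$,

$$t_k=d_{P_\sigma}(\tilde g(x_k))\ge\tfrac c2\|x_k\|^r.$$

Hence $g(x_k)-\tilde g(x_k)=o(t_k)$ and $g(x_k)/t_k\to(\sigma,e)$. Lemma 1 gives $e\in D_\sigma$, so Theorem 1 applies to $\tilde g$.

Conversely, let (8) fail for an essential $\sigma$. There are $x_k\to0$ and $y^k\in P_\sigma$ with $\rho_k:=\|x_k\|>0$, $\rho_{k+1}<\rho_k/4$ and $g(x_k)-y^k=o(\rho_k^r)$. Choose $e\notin D_\sigma$ and put

$$\delta_k:=y^k+\rho_k^{r+1}\sigma+\rho_k^{r+2}e-g(x_k),\qquad\tilde g(x):=g(x)+\sum_k\chi\big(4(x-x_k)/\rho_k\big)\,\delta_k.$$

The summands have disjoint supports, and their derivatives of order $j\le r$ are $o(\rho_k^{r-j})$. Thus $\tilde g$ is $\mathcal C^r$ and has the same $r$-jet as $g$. But $\tilde g(x_k)/\rho_k^{r+2}\to(\sigma,e)$, so Lemma 1 excludes calmness for $\tilde g$. □

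For $r=1$, the weakest point-based condition is known from [4]. For $r=2$ we obtain the following explicit form, where $q(u):=\nabla^2g(\bar x)(u,u)\in\mathbb R^m$.

**Theorem 3.** *Consider (1) in standard form with $g\in\mathcal C^2$. The $2$-jet of $g$ forces calmness if and only if the following two conditions hold:*

1. *$q(u)\in T_\Lambda(Au)+\operatorname{Im}A$ whenever $Au\in\Lambda$;*
2. *$q(u)\notin P_\sigma+\operatorname{Im}A$ whenever $\sigma$ is essential, $u\ne0$ and $Au\in P_\sigma$.*

*Condition 1 is necessary for the calmness of $M$ itself.*

*Proof.* Let $\bar x=0$. If $\sigma:=\operatorname{sgn}Au\in\Sigma$, then $2g(tu)/t^2\to(\sigma,q(u))$ as $t\downarrow0$. So the last assertion follows from Lemma 1.

Next, condition 2 is equivalent to (8) with $r=2$. Indeed, suppose that $d_{P_\sigma}(g(x_k))=o(\|x_k\|^2)$ with $x_k\to0$ and $x_k/\|x_k\|\to u$. Then $Au\in P_\sigma$, and Taylor's formula shows that $q(u)$ lies in the closed cone $P_\sigma+\operatorname{Im}A$. Conversely, if $u\ne0$ and both $Au$ and $q(u)+Av$ lie in $P_\sigma$, then $d_{P_\sigma}(g(tu+t^2v/2))=o(t^2)$.

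By Theorem 2, it remains to derive $(\mathrm T_\sigma)$ for essential $\sigma$ from the two conditions. Take a test sequence with $t_k:=\|g(x_k)_I\|$ and $g(x_k)_I/t_k\to e$. By (8) we may assume that $\|x_k\|^2/(2t_k)\to\gamma\in[0,\infty)$ and $x_k/\|x_k\|\to u$. From $g(x_k)_B=0$ we get $(Au)_I=0$, and the signs outside $I$ then give $Au\in P_\sigma$. Moreover,

$$g(x_k)/t_k=Ax_k/t_k+\gamma q(u)+o(1).$$

Hence $(Ax_k)_I/t_k$ converges, and it can be written as $(Ah_k)_I$ with $h_k\to h$. For a large fixed $k$, the vector $d:=x_k/t_k-h_k$ satisfies $\operatorname{sgn}Ad=\sigma$. Applying condition 1 to $u+\varepsilon d$ and letting $\varepsilon\downarrow0$ yields $q(u)\in D_\sigma$. Since $e=(Ah+\gamma q(u))_I$, we conclude that $e\in D_\sigma$. □

*Remark 2.* The second order sufficient condition of [4], [5] requires $\langle\lambda,q(u)\rangle<0$ whenever $u\ne0$, $Au\in\Lambda$ and $0\ne\lambda\in N_\Lambda(Au)\cap\ker A^T$. It depends only on the $2$-jet, so it implies both conditions of Theorem 3. Example 2 shows that the converse is false.

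### 3.3. Failure of the criterion (H1), (H2)

**Example 1.** In the variables $(x_1,x_2,p)$ consider

$$0\le x_1\perp x_1+x_2-a(p)\ge0,\qquad0\le x_2\perp x_1+x_2-b(p)\ge0.\tag{9}$$

Here $g=(x_1,\ x_2,\ x_1+x_2-a(p),\ x_1+x_2-b(p))$, and $\Lambda$ is the union of the four complementarity branches. Let $a(p)=p^2$ and $b(p)=p^2-p^4$. Then $S=\{(p^2,0,p)\mid p\in\mathbb R\}$.

At the origin, both sides of (H1) equal the $p$-axis. For $p\ne0$ the value $g(p^2,0,p)=(p^2,0,0,p^4)$ lies in only one branch, with normal cone $\{0\}\times\mathbb R^2\times\{0\}$. Since $\nabla g_2(0)$ and $\nabla g_3(0)$ are independent, (H2) holds.

However, the point $(0,p^2,p)$ has residual at most $p^4$ and distance at least $p^2$ from $S$. So $M$ is not calm.

In the proof of [7, Theorem 2], identity (16) discards the polyhedra which are inactive at a feasible point. It holds on a neighborhood that depends on this point, but it is later applied to a sequence which may leave these neighborhoods. The next result, in which $\Lambda$ need not be in standard form, shows that every local nonconvexity causes this effect.

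**Proposition 1.** *Let $T_\Lambda(\bar y)$ be nonconvex for some $\bar y\in\Lambda$. Then there are $l\in\mathbb N$ and a polynomial map $G$ with $G(0)=(\bar y,0)$ such that the system $G(\cdot)\in\bigcup_j(\Lambda_j\times\mathbb R^l_-)$ satisfies (H1) and (H2) at $0$ but is not calm there.*

*Proof.* We may assume that $\bar y=0$ and that the $\Lambda_j$ are cones. Choose distinct $a,b\in\Lambda$ such that the open segment between them misses $\Lambda$. As $\Lambda$ coincides with $b+T_\Lambda(b)$ near $b$, we have $a-b\notin T_\Lambda(b)$. Let $Q$ be the convex hull of $b$ and a small cube centered at $a$. Then $a\in\operatorname{int}Q$, while $b$ is a vertex of $Q$ and an isolated point of $Q\cap\Lambda$.

Write $Q=\{u\mid\langle c_i,u\rangle\le\gamma_i,\ i\le l\}$ with $c_i\ne0$, and put

$$G(u,w):=\big(u,\ (\langle c_i,u\rangle-\gamma_iw^2+w^4)_{i\le l}\big),\qquad(u,w)\in\mathbb R^m\times\mathbb R.$$

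Since $Q$ is bounded, the linearized cone is $\{0\}\times\mathbb R$, and the origin is the only feasible point with $w=0$. The points $(w^2a,w)$ are feasible for small $w$, which gives (H1).

Let $(u,w)$ be feasible with small $w\ne0$ and $u\in\Lambda_j$. Then $u/w^2\in\Lambda_j\cap\operatorname{int}Q$. Fix a point $a_j$ of this set, independently of $(u,w)$. For small $w$, every active index $i$ satisfies $\langle c_i,a_j-u/w^2\rangle<0$. Suppose that $\lambda+\sum_i\mu_ic_i=0$, where $\lambda\in N_{\Lambda_j}(u)$ and $\mu\ge0$ is supported on the active indices. Multiplying by $a_j-u/w^2$ gives $\mu=0$, and then $\lambda=0$. This proves (H2).

The points $(w^2b,w)$ have residual $O(w^4)$. Calmness would provide feasible points $(u',w')$ within distance $O(w^4)$. Then $u'/w'^2\to b$ inside $\Lambda\cap\operatorname{int}Q$, which is impossible. □

### 3.4. Calmness from conditions on the feasible set

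In Example 1, a whole segment consists of almost feasible points. It is too short to affect the tangent cone at the origin, and it is invisible to the normal cones at feasible points. We now describe such configurations in terms of $A$ and $\Sigma$.

For $\sigma\in\Sigma$ and $z\in\mathbb R^m$ put

$$\Phi_\sigma(z):=\{h\mid z+Ah\in T_\sigma\}.$$

The *type* of $h\in\Phi_\sigma(z)$ is $\sigma\circ(z+Ah)$. The points of a given type form a relatively open convex set, called a *stratum*. A *part* of $\Phi_\sigma(z)$ is a nonempty closed subset $Z$ such that

$$N_Z(h)\subseteq A^TN_{\sigma\circ(z+Ah)}\quad\forall h\in Z.\tag{10}$$

It suffices to check (10) for proximal normals, because the right-hand side is closed and the types of nearby points are $\succeq$ the type of $h$. By Corollary 1 and Lemma 2, a nonempty $\Phi_\sigma(z)$ is a part of itself. A part is *full* if $Z^\infty=\Phi_\sigma(0)$. If some part is full, then so is $\Phi_\sigma(z)$.

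**Lemma 4.** *Every part is a union of strata, hence a finite union of convex polyhedra. If $\Lambda$ is convex, then $\Phi_\sigma(z)$ has no part other than itself.*

*Proof.* Let $h\in Z$ have type $\tau$. Its stratum is relatively open in $h+V$, where $V:=\{u\mid(Au)_{I(\tau)}=0\}$. By (10), all normals to $Z$ at points near $h$ lie in $A^TN_\tau\subseteq V^\perp$. The Clarke subgradients of $d_Z^2$ near $h$ are convex combinations of such normals. By the mean value theorem, $d_Z^2$ vanishes on $h+V$ near $h$. So $Z$ meets the stratum in a relatively open and closed subset, and therefore contains it.

Now let $\Lambda$ be convex, let $u\in\Phi_\sigma(z)$, and let $h$ be a projection of $u$ onto $Z$. Then $u-h=A^T\lambda$ with $\lambda\in N_{T_\sigma}(z+Ah)$. Hence $\|u-h\|^2=\langle\lambda,A(u-h)\rangle\le0$. □

The *accessible* sign vectors are generated by two rules:

- $0$ is accessible.
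- If $\sigma$ is accessible and $\Phi_\sigma(z)$ is full, then the types of all points of $\Phi_\sigma(z)$ are accessible.

A sign vector is *hidden* if it is the type of a point of $\Phi_\sigma(z)\setminus Z$, where $\sigma$ is accessible and $Z$ is a full part of $\Phi_\sigma(z)$. By Lemma 4 a part is specified by a finite list of types. For rational $A$, the hidden sign vectors can thus be computed by quantifier elimination.

**Theorem 4.** *Consider (1) in standard form with $g\in\mathcal C^1$. Then $M$ is calm at $(0,\bar x)$ if and only if the following three conditions hold:*

1. *(ACQ) holds at $\bar x$;*
2. *(6) holds with a common $\kappa$ at all $x\in S$ near $\bar x$;*
3. *$(\mathrm T_\sigma)$ holds for every essential $\sigma$ such that $\sigma\succeq\tau$ for some hidden $\tau$.*

*Proof.* Necessity follows from [7, Proposition 1], which states that calmness implies (ACQ), together with Lemma 2 and Theorem 1.

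Assume the three conditions. By Lemma 3 and condition 3, no hidden sign vector is vacant. Suppose that $M$ is not calm. Choose $x_k\to\bar x$ with $t_k^*:=d_S(x_k)>0$ and $d_\Lambda(g(x_k))=o(t_k^*)$, and let $s_k$ be a projection of $x_k$ onto $S$. We examine $S$ around $s_k$ on all scales, from the largest to the smallest.

*Step 1: limits are parts.* By a *scale* we mean a sequence $t_k\downarrow0$, possibly defined along a subsequence only. Along a further subsequence,

$$g(s_k)/t_k\to(\sigma,z),\qquad(S-s_k)/t_k\to Z.$$

The second relation means that $d_S(s_k+t_kh)/t_k\to d_Z(h)$ for all $h$. We call $Z$ a *limit* for this scale. By (4) and (5), $0\in Z\subseteq\Phi_\sigma(z)$.

Let $v$ be a proximal normal to $Z$ at a point $h$ of type $\tau$. For small $\varepsilon>0$, the point $h$ is the unique projection of $h+\varepsilon v$ onto $Z$. Projecting $h+\varepsilon v$ onto $(S-s_k)/t_k$ gives points $h_k\to h$ and normals $v_k\in\hat N_S(s_k+t_kh_k)$ with $v_k\to v$. By (5), the sign vector of $g(s_k+t_kh_k)$ is eventually $\succeq\tau$. Condition 2 therefore represents $v_k$ by bounded multipliers in $N_\tau$. Hence $v\in A^TN_\tau$, and $Z$ is a part.

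*Step 2: finitely many scales matter.* Pass to a subsequence on which $\operatorname{sgn}g(s_k)$ is constant and all ratios of the nonzero numbers $|g_i(s_k)|$ converge in $[0,\infty]$. These numbers fall into $\nu\ge0$ classes of comparable size. Choose representatives $t^1_k,\dots,t^\nu_k$ with $t_k^{j+1}=o(t_k^j)$, and put $t_k^0:=1$, $t_k^{\nu+1}:=0$. Along a further subsequence, for $j=1,\dots,\nu$,

$$g(s_k)/t_k^j\to(\sigma^{j-1},z^j),\qquad(S-s_k)/t_k^j\to Z_j,$$

where $\sigma^0=0$ and $\sigma^j=\sigma^{j-1}\circ z^j$.

A scale lies in *gap* $j\in\{0,\dots,\nu\}$ if $t_k/t_k^j\to0$ and $t_k^{j+1}/t_k\to0$. Its limits are then parts of $L_j:=\Phi_{\sigma^j}(0)$. By Lemma 4, there are only finitely many such parts.

We claim that two scales in gap $j$ cannot have different limits $Z,Z'$ along the same subsequence. Otherwise $d_Z(h)\ne d_{Z'}(h)$ for some $h$. Choose a number $c$ strictly between these values which is not the distance from $h$ to any part of $L_j$. For large $k$, the continuous function $t\mapsto d_S(s_k+th)/t$ takes the value $c$ between the two scales. This defines a third scale in gap $j$, whose limits have distance $c$ from $h$. That contradicts the choice of $c$.

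*Step 3: induction over the gaps.* We show that $\sigma^j$ is accessible, that all limits in gap $j$ equal $L_j$, and that $Z_j=\Phi_{\sigma^{j-1}}(z^j)$ if $j\ge1$.

Let $h\in L_0$. By (ACQ) there are $\theta_l\downarrow0$ with $d_S(\bar x+\theta_lh)=o(\theta_l)$. Let $l(k)\to\infty$ so slowly that $t_k:=\theta_{l(k)}$ satisfies $\|s_k-\bar x\|+t_k^1=o(t_k)$. This scale lies in gap $0$, and all its limits contain $h$. By Step 2, every limit in gap $0$ contains $h$. This settles $j=0$.

Let the assertion hold for $j-1$. The set $Z_j$ is a finite union of polyhedra and contains $0$. Hence $\alpha Z_j$ tends to $Z_j^\infty$ as $\alpha\downarrow0$, and to $T_{Z_j}(0)$ as $\alpha\to\infty$. If $\alpha_k\downarrow0$ slowly enough, then $t_k^j/\alpha_k$ is a scale in gap $j-1$ with limit $Z_j^\infty$. So $Z_j^\infty=L_{j-1}$, and $Z_j$ is a full part of $\Phi_{\sigma^{j-1}}(z^j)$. In particular, the type $\sigma^j$ of its point $0$ is accessible.

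A point $h\in\Phi_{\sigma^{j-1}}(z^j)\setminus Z_j$ would have a hidden type. The sequence $s_k+t_k^jh$ would show that this type is vacant, which is excluded. Thus $Z_j=\Phi_{\sigma^{j-1}}(z^j)$ and $T_{Z_j}(0)=L_j$. If $\alpha_k\to\infty$ slowly enough, then $t_k^j/\alpha_k$ is a scale in gap $j$ with limit $L_j$. Step 2 completes the induction.

*Step 4: conclusion.* Along a subsequence, either $t_k^*$ lies in a gap, or $t_k^*/t_k^j$ has a finite positive limit for some $j\in\{1,\dots,\nu\}$. Put $t_k:=t_k^*$ or $t_k:=t_k^j$, respectively. By Step 3, the limit $Z$ for this scale is the whole corresponding set $\Phi_\sigma(z)$. Let $h$ be a cluster point of $(x_k-s_k)/t_k$. Then $h\in\Phi_\sigma(z)$ by (4) and (5). On the other hand, $d_Z(h)=\|h\|>0$ by the choice of $s_k$. This is a contradiction. □

We can now repair the criterion from [7].

**Corollary 2.** *Let (1), not necessarily in standard form, satisfy (H1) and (H2). Then (6) holds near $\bar x$, and $M$ is calm if and only if its standard form satisfies condition 3 of Theorem 4. This is so if $\Lambda$ is convex, or if $N_\tau\cap\ker A^T=\{0\}$ for every hidden $\tau$ of the standard form.*

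*Proof.* The cone $N_\Lambda(y)$ is contained in the union of the cones $N_{\Lambda_j}(y)$ with $y\in\Lambda_j$, and only finitely many such cones occur. By (H2) there is thus some $c>0$ with $\|\nabla g(x)^T\lambda\|\ge c\|\lambda\|$ for all $\lambda\in N_\Lambda(g(x))$ and all boundary points $x\ne\bar x$ of $S$ near $\bar x$. At these points (6) follows from [14, Theorem 6.14]. At interior points it is trivial. At $\bar x$ it follows from (H1) and Lemma 2, applied to the linearized system.

Property (6) passes to the standard form by Lemma 2, applied to the linear system $\ell(y)\in\bigcup_jC_j$. Hence Theorem 4 gives the equivalence.

A convex $\Lambda$ has a convex standard form, which has no hidden sign vector by Lemma 4. Finally, if $N_\tau\cap\ker A^T=\{0\}$, then (3) shows that no $\sigma\succeq\tau$ is essential. □

Passing to the limit in (6) gives $N_S(\bar x)\subseteq\nabla g(\bar x)^TN_\Lambda(g(\bar x))$. So the calculus rule [7, Theorem 5] remains valid under its original hypotheses.

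The next theorem shows that hidden sign vectors are the exact obstruction.

**Theorem 5.** *For $\Lambda$ in standard form and $A\in\mathbb R^{m\times n}$, the following statements are equivalent:*

1. *No sign vector is hidden.*
2. *Let $G\in\mathcal C^1(\mathbb R^{n+1},\mathbb R^{m+1})$ satisfy $G(0)=0$ and $\nabla G(0)=\begin{pmatrix}A&0\\0&0\end{pmatrix}$. If the system $G(\cdot)\in\Lambda\times\mathbb R_-$ fulfills conditions 1 and 2 of Theorem 4 at $0$, then it is calm there.*

*Proof.* For the enlarged data, the nonempty linearized solution sets are the products $\Phi_\sigma(z)\times\mathbb R$. By Lemma 4, their parts are the products $Z\times\mathbb R$ with $Z$ a part of $\Phi_\sigma(z)$. Fullness is preserved. So deleting the last entry of an accessible or hidden sign vector gives one of the same kind. Hence statement 1 implies statement 2 by Theorem 4.

Conversely, suppose that a hidden sign vector exists. By definition, there are $\sigma^0=0,\sigma^1,\dots,\sigma^{\nu-1}$, vectors $z^1,\dots,z^\nu$ and full parts $Z_j$ of $\Phi_j:=\Phi_{\sigma^{j-1}}(z^j)$ such that

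$$Z_j=\Phi_j\quad\text{and}\quad\sigma^j=\sigma^{j-1}\circ z^j\quad(j<\nu),\qquad Z_\nu\ne\Phi_\nu.$$

Here we have shifted each $z^j$ with $j<\nu$ by a suitable element of $\operatorname{Im}A$. We may also assume that $z^j$ vanishes outside $I(\sigma^{j-1})$, so that the $z^j$ have disjoint supports. Put $Z_j(t):=tZ_j$ for $t>0$ and $Z_j(0):=Z_j^\infty=\Phi_{\sigma^{j-1}}(0)$.

*Construction.* For $(x,w)\in\mathbb R^n\times\mathbb R$ let

$$\beta_1:=w^2,\qquad\beta_j:=w^{2j}\chi(x/w^{2j-1})\ \ (j\ge2),\qquad g(x,w):=Ax+\sum_{j=1}^\nu\beta_j(x,w)z^j,$$

where $\beta_j(x,0):=0$. The $\beta_j$ are nonnegative and $\mathcal C^1$, with $\|\nabla\beta_j\|=O(|w|)$ uniformly in $x$. Define the closed set

$$S:=g^{-1}(\Lambda)\setminus\{(x,w)\mid\beta_\nu>0,\ x/\beta_\nu\notin Z_\nu\}.$$

Let $\psi\ge0$ be a smooth function with zero set $S$, and put $G:=(g,\psi)$. Then $G$ has the required value and Jacobian at $0$, and its feasible set is $S$.

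From now on $|w|$ is small. The *level* of $(x,w)\ne0$ is the largest $j\in\{2,\dots,\nu\}$ with $\|x\|<3|w|^{2j-1}$, or $1$ if there is none. Near a point of level $j$ one has $\beta_i=0$ for $i>j$ and $\beta_i=w^{2i}$ for $i<j$. For $i<j$, the term $w^{2i}z^i$ dominates $Ax$ on the support of $z^i$. Consequently, near such a point,

$$\operatorname{sgn}g=\sigma^{j-1}\circ(Ax+\beta_jz^j),\qquad S=\{(x,w)\mid x\in Z_j(\beta_j(x,w))\}.\tag{11}$$

*Calmness fails.* Take $h\in\Phi_\nu\setminus Z_\nu$. For small $w\ne0$, the points $(w^{2\nu}h,w)$ lie in $g^{-1}(\Lambda)\setminus S$. Their residual is the value of $\psi$. This value is $o(d_S)$ because $\psi$ vanishes on $S$ and $\nabla\psi(0)=0$.

*Condition 1 holds.* Write $Z_j$ as a finite union of nonempty polyhedra and select one point from each. For every $u\in Z_j(0)$, one of these points $f$ satisfies $u+tf\in Z_j(t)$ for all $t\ge0$. Since $\|\nabla\beta_j\|\,\|f\|\le1/2$, the equation $t=\beta_j(u+tf,w)$ has a solution in $[0,2\beta_j(u,w)]$. So, with a fixed constant $C$,

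$$\forall u\in Z_j(0)\ \ \exists x:\quad x\in Z_j(\beta_j(x,w)),\quad\|x-u\|\le C\beta_j(u,w).\tag{12}$$

Let $0\ne u\in\Phi_0(0)$ and $\omega\in\mathbb R$. Applying (12) with $j=1$ to $(su,s\omega)$ gives feasible points $(su+O(s^2),s\omega)$ of level $1$ for small $s>0$. The directions $(0,\omega)$ are tangent too, because $(w^{2\nu}h,w)\in S$ for $h\in Z_\nu$. This proves (ACQ), which also gives (6) at the origin.

*Condition 2 holds.* Let $\pi=(x,w)\in S\setminus\{0\}$ have level $j$, and omit the index $j$. Put $\tau:=\operatorname{sgn}g(\pi)$. Each $\lambda\in N_\tau$ vanishes outside $I(\tau)$. By (11), this implies

$$\nabla g(\pi)^T\lambda=(A^T\lambda,0)+\langle\lambda,z\rangle\nabla\beta(\pi),\qquad\langle\lambda,Ax+\beta(\pi)z\rangle=0.\tag{13}$$

Suppose first that $\beta(\pi)=0$. Then $\nabla\beta(\pi)=0$, and (11), (12) give $T_S(\pi)\supseteq T_{Z(0)}(x)\times\mathbb R$. Every Fréchet normal to $S$ at $\pi$ thus has the form $(v,0)$ with $v\in\hat N_{Z(0)}(x)\subseteq A^TN_\tau$. By (13), relation (6) holds with the constant $\kappa_0$.

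Now suppose that $t:=\beta(\pi)>0$. Near $\pi$, the set $S$ is the preimage of $\{(x',t')\mid t'>0,\ x'/t'\in Z\}$ under the map $(x,w)\mapsto(x,\beta(x,w))$. The normals to that set at $(x,t)$ are the vectors $(v,-\langle v,x\rangle/t)$ with $v\in N_Z(x/t)$. By (10), $v=A^T\lambda$ for some $\lambda\in N_\tau$ with $\|\lambda\|\le\kappa_0\|v\|$. By (13), the transposed Jacobian of our map sends this normal to $\nabla g(\pi)^T\lambda$, whose norm is at least $\|v\|/2$ for small $w$. Hence [14, Theorem 6.14] applies and gives (6) with the constant $2\kappa_0$.

In both cases the multiplier of $\psi$ is taken to be zero. So statement 2 fails. □

## 4. Applications

### 4.1. Complementarity problems

We first decide calmness for the whole family (9).

**Example 2.** In (9), let $a,b$ be arbitrary $\mathcal C^1$ functions which vanish at $0$ together with their derivatives.

If $\sigma=0$, $\sigma_3=1$ or $\sigma_4=1$, the linearized problem is solvable for every right-hand side. The sign vectors $(1,0,0,0)$ and $(0,1,0,0)$ are not essential either, as the directions $h=\pm(-1,1,0)$ show. There remains $\sigma=(1,1,0,0)$, which is essential with $D_\sigma=\{y\mid y_3=y_4\}$.

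Choose $B=\{3\}$. Along a test sequence, $x_1+x_2=a(p)$ and $g_4=a(p)-b(p)$. The possible cluster points $\pm(0,0,0,1)$ lie outside $D_\sigma$. So Theorem 1 says that calmness fails exactly when a test sequence exists, that is, when

$$a(p_k)>0,\qquad a(p_k)\ne b(p_k),\qquad b(p_k)/a(p_k)\to1\qquad\text{for some }p_k\to0.$$

In particular, a comparison of growth rates cannot be avoided in a general characterization.

Now take $a(p)=p^2$ and $b(p)=p^2/2$. This system is calm, and Theorem 3 already detects it. Indeed, $Au\in\Lambda$ forces $u=(0,0,u_3)$, so that $T_\Lambda(Au)+\operatorname{Im}A=\mathbb R^4$ and $q(u)=-u_3^2(0,0,2,1)\notin D_\sigma$ for $u_3\neq0$. The following established approaches do not apply.

- The multiplier $\lambda=(0,0,-1,1)\in N_\sigma\cap\ker A^T$ satisfies $\langle\lambda,q(u)\rangle>0$ for $u=(0,0,1)$. This violates the first and second order conditions of [4], [5].
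- At the infeasible points $(3p^2/8,3p^2/8,p)$, the residual vector is $p^2\lambda/4$ and the gradient of $d_\Lambda\circ g$ is $O(p)$. This violates directional quasi-normality [1], [3] and the outer subdifferential condition [9] for $d_\Lambda\circ g$.
- The branch $g_3=g_4=0$, $x_1,x_2\ge0$ has only the zero solution and is not calm. So no argument which proves calmness of every branch can succeed.

There are also degenerate complementarity problems for which feasible points suffice. Consider $0\le x\perp F(x)\ge0$ with $F\in\mathcal C^1$ at a solution $\bar x$. Its standard form consists of the equations $F_i(x)=0$ for $\bar x_i>0$, the equations $x_i=0$ for $F_i(\bar x)>0$, and the complementarity conditions for the remaining, biactive, indices.

**Proposition 2.** *Let $\nabla F(\bar x)$ be positive semidefinite, not necessarily symmetric. Suppose that the linearized cone contains some $d$ with $d_i+\nabla F_i(\bar x)d>0$ for all biactive $i$. Then no sign vector is hidden. Consequently, calmness is equivalent to conditions 1 and 2 of Theorem 4.*

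*Proof.* Each $\Phi_\sigma(z)$ is the solution set of a monotone affine variational inequality, hence convex. By assumption, $\Phi_0(0)$ contains a point whose type is maximal in $\Sigma$.

Suppose that $\Phi_\sigma(0)$ contains a point $d$ of maximal type $\tau$, and let $Z$ be a full part of $\Phi_\sigma(z)$. Then $Z$ contains a ray with direction $d$. A sufficiently distant point $h$ of this ray has type $\tau$.

Let $u\in\Phi_\sigma(z)$. By convexity and maximality, the points of the segment $[u,h]$ near $h$ have type $\tau$. So the components of $z+A(\cdot)$ in $I(\tau)$ vanish on the whole segment. Those in $I(\sigma)\setminus I(\tau)$ are nonnegative at $u$ and positive at $h$. Hence all points of $(u,h]$ have type $\tau$, and Lemma 4 gives $u\in Z$.

Moreover, if $\sigma'$ is the type of $u$, then $h-u$ is a point of $\Phi_{\sigma'}(0)$ of type $\tau$. The argument therefore extends inductively to all accessible sign vectors. □

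No monotonicity of $F$ itself is needed. The problem in [7, Example 2] satisfies the assumptions.

### 4.2. Robinson stability of parametric systems

Let $P$ be a metric space. Let $g:P\times\mathbb R^n\to\mathbb R^m$ and $\nabla_xg$ be continuous, with $g(\bar p,\bar x)=0$, and let $\Lambda$ be in standard form. Put $S(p):=\{x\mid g(p,x)\in\Lambda\}$. The system is *Robinson stable* at $(\bar p,\bar x)$ if, for some $\kappa>0$,

$$d_{S(p)}(x)\le\kappa\,d_\Lambda(g(p,x))\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x).$$

This property ensures solvability for all $p$ near $\bar p$. If $g$ is Lipschitz in $p$, locally uniformly in $x$, it also gives the Aubin property of $S(\cdot)$. First and second order conditions for it were derived in [6].

**Theorem 6.** *In this setting, let $A:=\nabla_xg(\bar p,\bar x)$. The system is Robinson stable at $(\bar p,\bar x)$ if and only if $(\mathrm T_\sigma)$ holds for every essential $\sigma$. Here test sequences are sequences $(p_k,x_k)\to(\bar p,\bar x)$, and $g(x_k)$ is replaced by $g(p_k,x_k)$.*

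*Proof.* In (7) and in the proofs of Lemma 1, Lemma 3 and Theorem 1, replace $g$ and $S$ at index $k$ by $g(p_k,\cdot)$ and $S(p_k)$. None of these arguments changes $p_k$.

Relation (5) remains valid by the continuity of $\nabla_xg$. The correction $x_k'=x_k+o(t_k)$ in Lemma 3 is provided by the implicit function theorem with parameter $p$, whose constants are uniform near $\bar p$. Finally, the choice $t_k=\min\{d_{S(p_k)}(x_k),\sqrt{r_k}\}$ gives a positive null sequence even if $S(p_k)$ is empty. □

## References

1. Bai, K., Ye, J.J., Zhang, J.: Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity. SIAM J. Optim. **29**, 2625–2649 (2019)
2. Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. **137**, 155–165 (2013)
3. Benko, M., Červinka, M., Hoheisel, T.: Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. Set-Valued Var. Anal. **30**, 143–177 (2022)
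4. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
5. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
6. Gfrerer, H., Mordukhovich, B.S.: Robinson stability of parametric constraint systems via variational analysis. SIAM J. Optim. **27**, 438–465 (2017)
7. Henrion, R., Outrata, J.V.: Calmness of constraint systems with applications. Math. Program. **104**, 437–464 (2005)
8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
9. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
10. Klatte, D., Kummer, B.: Optimization methods and stability of inclusions in Banach spaces. Math. Program. **117**, 305–330 (2009)
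11. Kruger, A.Y.: Error bounds and metric subregularity. Optimization **64**, 49–79 (2015)
12. Kuo, T.-C.: Characterizations of v-sufficiency of jets. Topology **11**, 115–131 (1972)
13. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Programming Study **14**, 206–214 (1981)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin, 1998
15. Xu, M., Ye, J.J.: Relaxed constant positive linear dependence constraint qualification for disjunctive programs. arXiv:2204.09869 (2022)
16. Zheng, X., Ding, C.: Joint error bounds and quadratic growth in nonlinear semidefinite programming. arXiv:2612.26632 (2026)
17. Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. **19**, 1648–1673 (2009)
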